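# Order-Sharp Overfitting Thresholds for Federated Primal-Dual Learning at Large Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated primal-dual methods correct local training with dual variables, and A-FedPD also updates the dual variables of inactive clients. We study when such methods overfit on $L$-smooth Lipschitz losses. Let $C$ clients hold $S$ examples each, and let $P$ of them take $K$ local steps per round. For the overfitting statements in this abstract, $P/C$ is fixed and $K=S$.

Under a $1/t$ learning rate chosen independently of the horizon, the worst-case generalization gap of A-FedPD becomes constant after $\Theta(\log^2(CS))$ rounds, even for convex losses and identically distributed clients. This contradicts the published bound for that schedule.

For a constant learning rate $\eta$ and convex losses, we locate the threshold for overfitting up to absolute constants. Put $\nu=1$ for A-FedPD and $\nu=P/C$ for FedDyn, and let the penalty $\rho$ exceed a large multiple of $L/\nu$. If $K\eta$ is above a multiple of $L/(\nu\rho^2)$, the gap vanishes for $o(CS)$ rounds. If it is below a smaller multiple, $O(\log(CS))$ rounds can produce a constant gap; for FedDyn we need cohorts of at least polylogarithmic size. In this regime, virtual dual updates reduce the local training needed for generalization by a factor $\Theta(C/P)$. Our examples have exponential dimension.

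## 1 Introduction

In federated learning (FL), a server trains one model with many clients, of which only a few are active in each round. *Primal-dual* methods give each client a dual variable that compensates for its local data. Under partial participation these variables become outdated. Sun, Shen and Tao [1] call this *dual drift* and propose A-FedPD, which gives every inactive client a virtual dual update.

Their analysis also claims a statistical benefit. Under a $1/t$ learning rate, Theorem 2 of [1] bounds the generalization gap after $T$ rounds by a multiple of
$$
\frac{(HPT)^{\beta}}{CS},\qquad \beta<1, \tag{1}
$$
for smooth Lipschitz losses bounded by $H$. The bound does not depend on $K$. It is presented as a property of the whole primal-dual family, so it does not distinguish A-FedPD from FedDyn [2], which leaves inactive duals unchanged.

We ask which generalization guarantee is actually available, and whether the virtual update matters for it. The answer depends on the local training $K\eta$ done in a round. Too little of it leaves the dual variables weakly damped, and they can then amplify information about the training set exponentially. Virtual updates strengthen the damping by a factor $C/P$.

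Our contributions are as follows.

- **An overfitting example.** For $\eta_t\propto(t+1)^{-\alpha}$ with $0<\alpha\le1$, we construct a smooth Lipschitz convex loss on which A-FedPD overfits after $O(\log^{2/(2-\alpha)}(CSK))$ rounds. The gap is at least a constant times the fraction of the data read in one round. A bounded version contradicts (1) when the schedule does not depend on $T$.
- **A matching bound on the rounds.** For all smooth Lipschitz losses, the gap is at most $\exp(O(T^{1-\alpha/2}))/(CS)$. The power of the logarithm is therefore optimal when $P/C$ is fixed and $K=S$.
- **A threshold that measures the benefit of alignment.** For convex losses, constant learning rates and $\rho\gtrsim L/\nu$, overfitting and generalization are separated at $K\eta\asymp L/(\nu\rho^2)$. The lower bound for FedDyn assumes $P\ge T^7$. Between the two thresholds, A-FedPD generalizes and FedDyn can overfit.

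## 2 Related Work

*Federated primal-dual methods.* FedPD [3], FedDyn [2] and FedADMM [4] were analyzed as optimization methods. The closest work to ours is [1]. Sun and Tao [5] restate its generalization bound and note that counting all $K$ local draws changes one term. They also describe the centered dual variables used below. We know of no earlier lower bound on the generalization gap of these methods.

*Stability.* Hardt, Recht and Singer [6] bound the gap of SGD through stability, and [7, 8] develop this approach for FL. Attia and Koren [9] show that the uniform stability of Nesterov's method can grow exponentially on smooth convex losses. We borrow their idea of switching curvature on and off along a moving trajectory. Their result concerns the distance between two deterministic runs, whereas we bound the generalization gap itself, with local sampling and stale duals. Lei, Wang and Yuan [10] prove positive stability results for SGD with momentum. Our shadow sequence in Appendix A.3 is a standard device from momentum analysis [11].

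*Overfitting in convex learning.* Exponentially many coordinates or directions appear in the examples of [12, 13]. Steering gradient descent toward a data-dependent direction, and encoding the sample in the iterate, come from the nonsmooth constructions of [14, 15]. We join the pieces of our loss by smooth convex interpolation [16].

## 3 Methodology

| Symbol | Meaning |
|---|---|
| $C$, $P$, $S$ | clients, active clients, examples per client |
| $n=CS$ | total sample size |
| $T$, $K$ | rounds, local steps |
| $\rho$ | penalty |
| $\tau_t=K\eta_t$ | local training in round $t$ |
| $m_i=\lambda_i/\rho$ | scaled dual variable |
| $\varphi=P\min\{K,S\}/n$ | fraction of the data read per round, up to a factor 2 |

### 3.1 Preliminaries

**Setups.** Client $i$ holds $S$ examples drawn from $\mathcal D_i$, and all examples are independent. For a loss $\ell(\theta;z)$, let $f$ be the average loss on the $n$ examples and let $F=\frac1C\sum_i\mathbb E_{z\sim\mathcal D_i}\ell(\cdot;z)$. The generalization gap of an output $\theta$ is
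$$
\mathcal G(\theta)=\mathbb E[F(\theta)-f(\theta)].
$$

### 3.2 A-FedPD and FedDyn

Both methods start at $\theta^0=0$ and $m_i^0=0$. Round $t$ draws a fresh uniform cohort $\mathcal P^t$ of size $P$. Each active client starts from $\theta^t_{i,0}=\theta^t$ and takes $K$ steps
$$
\theta^t_{i,k+1}=\theta^t_{i,k}-\eta_t\big(\nabla\ell(\theta^t_{i,k};z^t_{i,k})+\rho m_i^t+\rho(\theta^t_{i,k}-\theta^t)\big),
$$
sampling its examples uniformly with replacement.

Let $d_i=\theta^t_{i,K}-\theta^t$. Write $\bar d$ for the average of $d_i$ over the cohort, and $\bar m$ for the average of $m_i$ over all clients. An active client adds $d_i$ to $m_i$.

- In **A-FedPD**, each inactive client adds $\bar d$ to $m_i$.
- In **FedDyn**, inactive duals are unchanged.

The server forms $\bar\theta^{t+1}=\theta^t+\bar d$ and $\theta^{t+1}=\bar\theta^{t+1}+\bar m^{t+1}$. For FedDyn this is the server rule of [2]. The methods coincide when $P=C$, and both satisfy
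$$
\bar m^{t+1}=\bar m^t+\nu\bar d,\qquad \theta^{t+1}=\theta^t+\bar m^t+(1+\nu)\bar d, \tag{2}
$$
with $\nu=1$ for A-FedPD and $\nu=P/C$ for FedDyn.

### 3.3 Dual momentum

The following picture is informal and is not used in the proofs. In (2), $\bar m$ acts as a velocity. Along a direction of curvature $h$, the model oscillates with frequency about $\sqrt{\nu h\tau_t}$ and is damped at rate about $\nu\rho\tau_t+h\tau_t$. When the frequency dominates, switching the curvature between $0$ and $h$ feeds the oscillation. For large $\rho$, some $h\le L$ allows this when $\nu\rho^2\tau_t\ll L$. Every decaying schedule eventually satisfies that condition.

Our example records the data read in the first round. It converts the record into a tiny displacement along one coordinate, and then amplifies that displacement.

## 4 Theoretical Analysis

**Assumption 1 (Smoothness).** Every $\ell(\cdot;z)$ has an $L$-Lipschitz gradient.

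**Assumption 2 (Lipschitz continuity).** Every $\ell(\cdot;z)$ is $G$-Lipschitz.

We use schedules $\tau_t=\tau(t+1)^{-\alpha}$ with $\alpha\in[0,1]$ and $\eta_0\rho\le1/2$. The constants $c_1,c_2>0$ are absolute. The symbol $\kappa$ denotes a sufficiently large constant that depends only on $L,G,\rho,\tau,\alpha,\nu$. For A-FedPD it is thus independent of $C,P,S,K,T$.

### 4.1 Overfitting

**Theorem 1.** *Suppose that $\alpha>0$, or that $\alpha=0$ and*
$$
\rho\tau\le c_1\min\{1,\ L/(\nu\rho)\}.
$$
*Let $T^{1-\alpha/2}\ge\kappa\log(2nK)$. For FedDyn with $P<C$, suppose also that $P\ge T^7$. Then there are a convex loss satisfying Assumptions 1 and 2, and a distribution shared by all clients, such that*
$$
\mathcal G(\theta^T)\ge\varphi/\kappa\qquad\text{and}\qquad \mathcal G(\bar\theta^T)\ge\varphi/\kappa .
$$

**Corollary 1.** *Consider A-FedPD with $\alpha=1$ and $\sqrt T\ge\kappa\log(2nK)$, and put $H=\kappa T$. Over all distributions and all $[0,H]$-valued losses satisfying Assumptions 1 and 2,*
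$$
\varphi/\kappa\ \le\ \sup\mathcal G(\theta^T)\ \le\ HT\varphi .
$$

**Remark 1.1.** At $T=\Theta(\log^2(2nK))$, Corollary 1 determines the worst-case gap up to polylogarithmic factors. The upper bound uses only the fact that unread examples cannot influence the output. With $P=C$ and $K=S$, the gap is constant while (1) tends to zero for every $\beta<1$. Replacing $T$ by $KT$ in (1) does not repair it.

**Remark 1.2.** The proof of (1) in [1] treats a weight $\gamma$ as a constant, but its defining inequality forces $\gamma\ge(\eta_tKL)^{-1/2}$. This grows like $\sqrt t$. Corollary 1 refutes (1) for any fixed $K\eta_0$. It does not address the reading in which $\gamma$ depends on the horizon, which forces $K\eta_0=O(1/T)$.

### 4.2 Generalization

The next two bounds hold for both methods, all $P$ and $K$, and arbitrary distributions $\mathcal D_i$.

**Theorem 2.** *Let the losses be convex and satisfy Assumptions 1 and 2. If $\alpha=0$ and $\nu\rho\min\{\rho\tau,1\}\ge c_2L$, then*
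$$
|\mathcal G(\theta^T)|\le \frac{8G^2T}{\rho n}+4G^2\sqrt{\frac{T}{\rho Ln}}.
$$

**Theorem 3.** *Under Assumptions 1 and 2, without convexity,*
$$
|\mathcal G(\theta^T)|\le\frac{\kappa}{n}\exp\big(\kappa T^{1-\alpha/2}\big).
$$

**Corollary 2.** *Fix $L,G,\rho,\tau$ and $P/C$, take $\alpha=0$, and let $C\to\infty$ with $K=S\le C$. Suppose $\nu\rho\ge\max\{1,c_2\}L$, and consider convex losses satisfying Assumptions 1 and 2.*

1. *If $\tau\ge c_2L/(\nu\rho^2)$, the worst-case gap tends to zero whenever $T=o(n)$.*
2. *If $\tau\le c_1L/(\nu\rho^2)$, the worst-case gap is bounded away from zero at some $T=O(\log n)$.*

This follows directly from Theorems 1 and 2, since $P\ge T^7$ holds eventually.

**Remark 2.1.** When $\rho\gtrsim LC/P$, the thresholds of the two methods differ by a factor $\Theta(C/P)$. More generally, in the limit of Corollary 2, take $\rho\ge c_2L$ and
$$
\frac{c_2L}{\rho^2}\le\tau\le c_1\min\Big\{\frac1\rho,\ \frac CP\,\frac L{\rho^2}\Big\}.
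$$
This interval is nonempty once $\rho/L$ and $C/P$ are large. Inside it, A-FedPD generalizes for $o(n)$ rounds, while FedDyn can overfit in $O(\log n)$ rounds.

**Remark 3.1.** For $\alpha>0$, fixed $P/C$ and $K=S$, Theorems 1 and 3 show that A-FedPD first admits a constant gap after $\Theta(\log^{2/(2-\alpha)}n)$ rounds. By comparison, the nonexpansiveness argument of [6] bounds the gap of FedAvg on convex losses by $2G^2\sum_{t<T}\tau_t/n$ when $\eta_0\le2/L$. For $\alpha=1$, that is $O(\log T/n)$.

## 5 Conclusion

For smooth Lipschitz losses, decaying the local learning rate at a fixed penalty does not protect A-FedPD from overfitting. On convex losses with a large penalty, enough local training does protect it. Virtual dual updates lower the amount required, relative to FedDyn, by a factor of order $C/P$.

## Appendix

**Limitations.** The hard loss depends on the horizon and the algorithm's parameters, and its dimension is exponential in $n$. We have not optimized the constants or the condition $P\ge T^7$. For $\nu\rho\ll L$ we prove overfitting when $\rho\tau\le c_1$, but no matching positive result. The lower bounds concern the generalization gap of the final model.

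## A Proofs

### A.1 Preliminaries

Write $\mathrm{av}_{\mathcal P}$ and $\mathrm{av}_{\mathcal C}$ for averages over the cohort and over all clients. Put
$$
q_t=1-\eta_t\rho,\qquad a_t=1-q_t^K,\qquad \vartheta=e^{-2\rho\tau}.
$$
Then $1-e^{-\rho\tau_t}\le a_t\le\rho\tau_t$ and $1-a_t\ge\vartheta$.

Dropping the round index, let $p_{i,k}=\nabla\ell(\theta_{i,k};z_{i,k})/\rho$ and $d_{i,k}=\theta_{i,k}-\theta$. Unrolling the local steps gives
$$
d_{i,k}=-(1-q^k)m_i-\sum_{j<k}(1-q)q^{k-1-j}p_{i,j},\qquad d_i=-a(m_i+p_i). \tag{3}
$$
Here $p_i=\sum_{k<K}\pi_kp_{i,k}$, and the weights $\pi_k=(1-q)q^{K-1-k}/a$ sum to one.

Let $\tilde m_i=m_i-\bar m$. Let $\Pi$ be the orthogonal projection on tuples that zeroes the inactive entries and subtracts the cohort mean from the active ones. For A-FedPD,
$$
\tilde m^{+}=(I-a\Pi)\tilde m-a\Pi p,\qquad \bar m^{+}=(1-a)\bar m-a\,\mathrm{av}_{\mathcal P}(\tilde m_i+p_i). \tag{4}
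$$

We use two standard facts.

* **Stability** [6, Theorem 2.2]. Suppose that runs on any two datasets differing in one example, with the same cohorts and sample indices, satisfy $\sup_z\mathbb E|\ell(\theta^T;z)-\ell(\hat\theta^T;z)|\le\delta$. Then $|\mathcal G(\theta^T)|\le\delta$. The replace-one proof needs only independence of the examples.
* **Sampling** [17]. The mean of $P$ numbers sampled without replacement from a list in $[-M,M]$ deviates from the list's mean by more than $xM$ with probability at most $2e^{-Px^2/2}$.

Constants hidden in $O(\cdot)$ below are absolute.

### A.2 Overfitting

#### A.2.1 Important lemmas

**Lemma 1.** *Fix a block of coordinates. If all gradients evaluated so far have norm at most $G'$ in this block, then all iterates computed so far have norm at most $15\tau\sqrt C\,T^3G'$ in it.*

*Proof.* We have $\|ap_i\|\le\tau G'$. For FedDyn this gives $\|m_i\|\le T\tau G'$. For A-FedPD, (4) gives $\|\tilde m\|\le T\sqrt C\tau G'$, and then $\|\bar m\|\le2T^2\sqrt C\tau G'$. By (3), every local displacement is at most $4T^2\sqrt C\tau G'$. Now sum (2). ∎

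The next lemma is a form of the interpolation theorem of [16].

**Lemma 2.** *Let $\psi_j$ be finitely many convex $L'$-smooth functions. Let $V_j$ be disjoint nonempty sets with $\|\nabla\psi_j\|\le G'$ on $V_j$. Suppose that for $j\ne k$, $x\in V_j$ and $x'\in V_k$,*
$$
\psi_j(x)-\psi_k(x)\ge\frac{\|\nabla\psi_j(x)-\nabla\psi_k(x')\|^2}{2L'}. \tag{5}
$$
*Then some convex, $L'$-smooth, $G'$-Lipschitz function has the value and gradient of $\psi_j$ on every $V_j$.*

*Proof.* Let $\psi_x$ and $\nabla_x$ be the prescribed value and gradient at $x\in\bigcup_jV_j$. For all pairs of such points,
$$
\psi_x\ge\psi_{x'}+\langle\nabla_{x'},x-x'\rangle+\frac{\|\nabla_x-\nabla_{x'}\|^2}{2L'}.
$$
Within one set this is the standard inequality for smooth convex functions. Across sets it follows from (5) and convexity. Define
$$
\Psi(u)=\sup_{x'}\Big\{\psi_{x'}+\langle\nabla_{x'},u-x'\rangle+\frac{\|\nabla_{x'}\|^2}{2L'}\Big\}.
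$$
At $u=x-\nabla_x/L'$, the supremum is attained at $x'=x$. Hence $\Psi$ is finite, convex and $G'$-Lipschitz, and it has subgradient $\nabla_x$ at that point. Its Moreau envelope $\min_u\{\Psi(u)+\frac{L'}2\|\cdot-u\|^2\}$ has the required properties. ∎

We now set up the amplifier. Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $c_1=\varepsilon^2/2$. Define
$$
T_0=\lceil T/2\rceil,\qquad \tau_*=\tau T^{-\alpha},\qquad h=\min\{L/2,\ \varepsilon^2\nu/\tau_*\},\qquad \omega=\sqrt{\nu h\tau_*}.
$$
Under the hypotheses of Theorem 1, $\rho\tau_*\le c_1\min\{1,L/(\nu\rho)\}$. For $\alpha>0$ this holds because $T$ is large. Consequently,
$$
h\tau_*\le\varepsilon\omega,\qquad \nu\rho\tau_*\le\varepsilon\omega,\qquad \rho\tau_*\le\varepsilon,\qquad \omega\le\varepsilon . \tag{6}
$$
Also $h$ and $\omega T^{\alpha/2}$ are bounded below in terms of the fixed parameters, and $\tau_t\in[\tau_*,2\tau_*]$ for $T_0\le t<T$.

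Consider a scalar coordinate $\xi$ whose loss in round $t$ is $h_t\xi^2/2$. Call the round *free* if $h_t=0$ and a *spring* round if $h_t=h$. A client with dual $\mu_i$ in this coordinate moves by $-u_t\xi-b_t\mu_i$, where
$$
u_t=h_t\hat\tau_t,\qquad b_t=\rho\hat\tau_t,\qquad \hat\tau_t=\eta_t\sum_{k<K}(1-\eta_t(\rho+h_t))^k .
$$
For $T_0\le t<T$ we have $\hat\tau_t\in[\tau_*/2,2\tau_*]$.

The *reference recursion* is (2) with the cohort average of the duals replaced by their overall average $\mu$. For $Y=(\omega\xi,\mu)$ it reads $Y_{t+1}=A_tY_t$, where
$$
A_t=\begin{pmatrix}1-(1+\nu)u_t&\omega(1-(1+\nu)b_t)\\-\nu u_t/\omega&1-\nu b_t\end{pmatrix}
=I+\omega\begin{pmatrix}0&1\\-k_t&0\end{pmatrix}+E_t.
$$
For $t\ge T_0$, (6) gives $\|E_t\|\le10\varepsilon\omega$. Here $k_t=0$ in free rounds and $k_t\in[1/2,2]$ in spring rounds. In particular,
$$
\|A_t-I\|\le3\omega,\qquad \det A_t=1-\nu b_t-u_t\in(0,1].
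$$

**Lemma 3.** *Let $\omega T$ exceed a suitable absolute constant. Suppose $Y_{T_0}$ has positive first coordinate and nonnegative second coordinate. Then rounds $T_0,\dots,T-2$ can be divided into alternating free and spring phases, starting and ending with a free phase, such that every free phase lasts at least $10/\omega$ rounds and the following hold. With $\sigma_t=\|Y_t\|$ and $T_0\le r\le t\le T-1$:*

*(a)* $\sigma_t\ge c\,e^{c\omega(t-r)}\sigma_r$;

*(b)* $\|A_{t-1}\cdots A_r\|\le\sigma_t/(c\sigma_r)$;

*(c) the first coordinate of $Y_{T-1}$ has magnitude at least $\sigma_{T-1}/2$.*

*The constant $c>0$ is absolute and independent of $\varepsilon$. Positive rescaling of $Y_{T_0}$ does not change the phases.*

*Proof.* Write $Y=(X,\mu)$, and put $M=6e^{60}$ and $N=\lceil M/\omega\rceil$. A *cycle* consists of $N$ free rounds, followed by spring rounds until $X$ first vanishes or changes sign. By symmetry, assume the cycle starts with $X,\mu\ge0$. Free rounds preserve this quadrant.

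In a spring round,
$$
X\mu^+-\mu X^+\le-\omega(k_tX^2+\mu^2)+10\varepsilon\omega\|Y\|^2\le-\tfrac{\omega}{4}\|Y\|^2 .
$$
So $Y$ turns clockwise through an angle between $\omega/5$ and $4\omega$. The spring phase therefore lasts at most $17/\omega$ rounds and retains at least the fraction $e^{-60}$ of the norm. It ends with $X\le0$, $\mu<0$ and $|X|\le|\mu|$.

Thus every cycle after the first starts, up to sign, with $0\le X\le\mu=:\mu_0$. During up to $3N$ free rounds, $\mu$ stays in $[3\mu_0/4,\mu_0]$, provided $\varepsilon M$ is small. After $N$ of them, $X\ge M\mu_0/2$, which is at least $M/3$ times the initial norm. Each such cycle therefore at least doubles the norm, and it takes at most $2N$ rounds.

Start a new cycle whenever at least $3N$ of the rounds remain. Otherwise make all remaining rounds free. The last phase then has between $N$ and $3N$ rounds, which gives (c). Doubling, together with $\|A_t-I\|\le3\omega$, gives (a).

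For (b), use positively oriented orthonormal frames whose first vector at time $t$ is $Y_t/\sigma_t$. In these frames $A_t$ is upper triangular. Its diagonal entries are $\sigma_{t+1}/\sigma_t$ and $(\det A_t)\sigma_t/\sigma_{t+1}$, and its remaining entry has magnitude at most $7\omega$. The product has diagonal entries at most $\sigma_t/\sigma_r$ and $\sigma_r/\sigma_t$. Its off-diagonal entry has magnitude at most
$$
7\omega\,\frac{\sigma_t}{\sigma_r}\sum_{j=r}^{t-1}\frac{\sigma_r^2}{\sigma_j\sigma_{j+1}}.
$$
By (a), all three are $O(\sigma_t/\sigma_r)$. Decreasing $c$ finishes the proof. ∎

#### A.2.2 Proof of Theorem 1

All examples are uniform on $\mathcal Z=\{1,\dots,2n\}$. The parameter is $\theta=(s,y,e,w)$. It consists of a scalar *clock* $s$, a scalar *trigger* $y$, a *record* $e\in\mathbb R^{\mathcal Z}$, and a vector $w$ with one coordinate $w_A$ for each $A\subseteq\mathcal Z$.

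Put $g=G/4$, $v=g/\rho$ and $D=\kappa_1nKT^3$, where $\kappa_1$ is large in terms of the fixed parameters. The loss will be
$$
\ell(\theta;z)=-gs-gy-D^{-3}e_z+\Phi_1(y,e,w)+\Phi_2(s,w;z). \tag{7}
$$
Each $\Phi_i$ will be convex, $L/2$-smooth and $G/4$-Lipschitz. Hence $\ell$ is convex and satisfies Assumptions 1 and 2.

**Step 1: the reference trajectory.** For a number $\zeta>0$, put $d_\star=\zeta\eta_1q_1^{K-1}\ge\zeta/D$. Start the reference recursion in round 2 from
$$
(\xi,\mu)=((1+\nu)d_\star,\ \nu d_\star),
$$
and let all rounds before $T_0$ be free.

In a free round, $\xi-\mu$ increases by $(1-a_t)\mu$, and $\mu$ is multiplied by $1-\nu a_t$. So up to time $T_0$ we have $0\le\mu\le d_\star$, and $\xi-\mu$ is nondecreasing from $d_\star$. In particular, $\sigma_{T_0}\ge\omega d_\star$.

Apply Lemma 3. Extend its first phase back to round 0, and add a last phase consisting of round $T-1$. Number the phases $0,\dots,J$.

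Choose $\zeta$ so that $\sigma_{T-1}/\omega=R$, where $R>0$ is a small constant depending only on the fixed parameters. Define
$$
R_j=\frac4{\vartheta\omega}\max\{\sigma_t:\ T_0\le t\le\text{last round of phase }j\},\qquad \delta_j=\frac{24hR_j^2}{v}.
$$
Only $O(1)$ phases end in any interval of length $1/\omega$. Lemma 3(a) therefore gives $\sum_jR_j^2=O(R^2/\vartheta^2)$. Fix $R$ small enough that
$$
R_J\le1,\qquad hR_J\le G/8,\qquad \sum_{j=1}^J\delta_j\le\min\{Lv/8,\ g/10\}. \tag{8}
$$
This choice does not involve $\kappa_1$. Lemma 3(a) also gives $\zeta=O(DR\,e^{-c\omega T/3})$. The hypothesis on $T$ thus ensures $\zeta\le D^{-6}$.

**Step 2: the function $\Phi_1$.** Put $y^1=(1+\nu)a_0v$. Use the following affine pieces, with one middle piece for each $A\subseteq\mathcal Z$:
$$
\begin{aligned}
\psi_-&=0,\\
\psi_A&=D^{-2}(y-y^1+D^{-1})+D^{-6}\sum_{z\in A}\big(e_z-\tfrac12D^{-4}\big)-\zeta w_A,\\
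\psi_+&=2D^{-2}(y-y^1).
\end{aligned}
$$
Their sets all require $\|e\|\le1$, and in addition:

* $V_-$ requires $y\le y^1-2/D$ and $w=0$;
* $V_A$ requires $y=y^1$, $w=0$, $e_z\ge D^{-4}$ on $A$, and $e_z=0$ off $A$;
* $V_+$ requires $y\ge y^1+2/D$ and $\|w\|\le1$.

For pieces of different types, the left side of (5) is at least $D^{-3}-2D^{-5}$, and the squared gradient difference is at most $5D^{-4}$. For two distinct sets $A$ and $A'$, these quantities are at least $D^{-10}/2$ and at most $4nD^{-12}$, respectively. So (5) holds with $L'=L/2$ for large $\kappa_1$. Lemma 2 provides $\Phi_1$.

**Step 3: the function $\Phi_2$.** For a round $t$ in phase $j$, set $g_t=g-\sum_{l=1}^j\delta_l\in[0.9g,g]$. Define a reference clock, starting from zero, by
$$
m_*^{t+1}=m_*^t+\nu a_t(g_t/\rho-m_*^t),\qquad s_*^{t+1}=s_*^t+m_*^t+(1+\nu)a_t(g_t/\rho-m_*^t).
$$
Since $T$ is large, $\prod_{t<T_0}(1-\nu a_t)\le0.01$. For $t\ge T_0$ we therefore have $m_*^t\in[0.89v,v]$. Also $a_t\le0.01$ for these $t$, so $s_*^{t+1}-s_*^t\ge0.8v$.

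If phase $l\ge1$ starts in round $t$, put $B_l=(s_*^{t-1}+s_*^t)/2$. Set $B_0=-\infty$ and $B_{J+1}=+\infty$. The piece for phase $j$ and its set are
$$
\psi_j=\sum_{l=1}^j\delta_l(s-B_l)+Q_j(w),\qquad V_j=\{B_j+v/4\le s\le B_{j+1}-v/4,\ \|w\|\le R_j\}.
$$
Here $Q_j=0$ in free phases and $Q_j=\frac h2\|w\|^2$ in spring phases. In the last phase,
$$
Q_J(w)=\frac h2\sum_{A\not\ni z}w_A^2 .
$$

To check (5), take $j\ne k$. Put $l=\max\{j,k\}$ and $\Sigma=\sum_{\min\{j,k\}<i\le l}\delta_i$. The left side of (5) is at least $v\Sigma/4-hR_l^2/2$. The right side, with $L'=L/2$, is at most
$$
\frac{\Sigma^2+4h^2R_l^2}{L}\le\frac{v\Sigma}8+2hR_l^2,
$$
by (8) and $h\le L/2$. Since $v\Sigma/8\ge v\delta_l/8=3hR_l^2$, condition (5) holds. Lemma 2 provides $\Phi_2(\cdot;z)$ for each $z$, and (8) gives its Lipschitz bound.

**Step 4: the run follows the pieces.** Let $A$ be the set of example values drawn in round 0. Let $\mathcal E$ be the event that, in every round,
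$$
|\mathrm{av}_{\mathcal P}m_i-\bar m|\le T^{-3}\max_i|m_i| \tag{9}
$$
holds in coordinate $s$ and, from round 2 onward, in coordinate $w_A$. For FedDyn with $P\ge T^7$, the sampling inequality applied conditionally on the past gives $\Pr(\mathcal E^c)\le4Te^{-T/2}$. For A-FedPD, the induction below keeps these dual coordinates equal across clients at the start of every round, so $\mathcal E$ always holds.

On $\mathcal E$, we prove two claims jointly by induction over the local steps:

* The queried points lie in $V_-$ during round 0, in $V_A$ at the first step of round 1, and in $V_+$ afterward.
* The queried points of phase $j$ lie in $V_j$.

The outputs will lie in $V_+$ and $V_J$. In each estimate below, the earlier gradients are those of the prescribed pieces.

*Record.* The gradient in $e$ has norm at most $2D^{-3}$, so Lemma 1 gives $\|e\|\le1$. After round 0, $e_z=0$ for $z\notin A$. For $z\in A$, (3) gives $e_z\ge D^{-3}\eta_0\vartheta/P\ge D^{-4}$.

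*Trigger.* In round 0, local values are at most $a_0v\le y^1-2/D$, and the next global value is exactly $y^1$. Afterward the negative gradient in $y$ is $g-D^{-2}$ for one step and $g-2D^{-2}$ for all later steps.

At the start of round 1, every dual in this coordinate satisfies $g-2D^{-2}-\rho m_i\ge g\vartheta/2$. By (3), each local iterate with $k\ge1$ exceeds $y^1$ by at least $\eta_1g\vartheta/2\ge2/D$. After that round,
$$
g-2D^{-2}-\rho m_i\ge g\vartheta^2/2-D^{-2}\ge0 .
$$
The duals then remain in $[0,(g-2D^{-2})/\rho]$. All later displacements are nonnegative, so $y\ge y^1+2/D$ from then on.

*Clock.* Its duals lie in $[0,v]$, so local displacements in round $t$ have magnitude at most $a_tv$. Let $\Delta$ denote actual minus reference values, and put $\iota_t=\mathrm{av}_{\mathcal P}m_i-\bar m$. Then
$$
\Delta m^{+}=(1-\nu a_t)\Delta m-\nu a_t\iota_t,\qquad \Delta(s-m)^{+}=\Delta(s-m)+(1-a_t)\Delta m-a_t\iota_t . \tag{10}
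$$
By (9), $|\Delta m|\le T^{-3}v$ and $|\Delta s|\le2T^{-2}v$.

For $t\ge T_0$, the reference clock is at least $0.4v$ from every $B_l$. All local values, and the outputs, thus satisfy the required bounds on $s$. Before $T_0$ the reference clock is nondecreasing, and $B_1\ge s_*^{T_0}+5v$. Those rounds satisfy the bounds too.

*The vector $w$ before $T_0$.* The first step of round 1 has gradient $-\zeta$ in coordinate $w_A$. Every active client therefore moves by exactly $d_\star$ in that round. All other coordinates of $w$ stay zero throughout the run.

Write $\xi$ and $\mu_i$ for the actual model and duals in coordinate $w_A$. Until $T_0$, we have $\mu_i\in[0,d_\star]$. The calculation (10) bounds the errors in $\bar\mu$ and $\xi$ by $T^{-3}d_\star$ and $2T^{-2}d_\star$. Local displacements are at most $d_\star/\vartheta$, so all these iterates satisfy $\|w\|\le R_0$. Since $\omega T\ge1$, the actual state $\hat Y_t=(\omega\xi^t,\bar\mu^t)$ satisfies
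$$
\|\hat Y_{T_0}-Y_{T_0}\|\le3T^{-2}\sigma_{T_0}.
$$

*The vector $w$ from $T_0$ on.* We maintain the bound $\|\hat Y_t-Y_t\|\le\sigma_t/4$. It implies $|\xi^t|\le2\sigma_t/\omega$. An updated dual becomes $(1-b_t)\mu_i-u_t\xi^t$. Hence (6) and Lemma 3(a) give
$$
\max_i|\mu_i^t|\le d_\star+\sum_{r=T_0}^{t-1}4\varepsilon\sigma_r=O(\sigma_t/\omega). \tag{11}
$$
By (9) and (11), $\hat Y_{t+1}-A_t\hat Y_t$ has norm $O(T^{-3}\sigma_t/\omega)=O(T^{-2}\sigma_t)$. Summing these errors with Lemma 3(b) gives
$$
\|\hat Y_{t+1}-Y_{t+1}\|=O(\sigma_{t+1}/T)\le\sigma_{t+1}/4 .
$$

In every round $t\ge T_0$, including the last, each local step has curvature $0$ or $h$ in $w_A$. Local displacements are therefore at most
$$
2\tau_*\big(h|\xi^t|+\rho\max_i|\mu_i^t|\big)=O(\varepsilon\sigma_t/\omega).
$$
For small $\varepsilon$, this gives the required bound $\|w\|\le R_j\le1$.

Finally, Lemma 3(c) gives $|\xi^{T-1}|\ge R/4$, while $|\bar\mu^{T-1}|\le2\omega R\le2\varepsilon R$. By (2), both outputs satisfy
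$$
R/8\le|w_A|\le3R .
$$
This completes the induction.

**Step 5: the gap.** On $\mathcal E$, the part of the loss at either output that depends on $z$ is
$$
-D^{-3}e_z+\tfrac h2w_A^2\,\mathbf 1\{z\notin A\}.
$$
Let $U$ be the number of distinct pairs (client, sample index) drawn in round 0. At least $U$ training examples have values in $A$, and $|A|\le U$. So the empirical probability of $A$ is at least $U/n$, and its population probability is at most $U/(2n)$. Hence, on $\mathcal E$,
$$
F-f\ge\frac{hR^2}{256}\cdot\frac Un-2D^{-3}.
$$
Moreover,
$$
\mathbb E\,U/n=\frac PC\big(1-(1-1/S)^K\big)\ge\varphi/2 .
$$

Since $\ell(0;z)=0$ for every $z$, Lemma 1 gives $|F-f|\le2G^2D$ on all runs. Using $U\le n$, we obtain
$$
\mathcal G\ge\frac{hR^2}{512}\varphi-2D^{-3}-\Big(\frac{hR^2}{256}+2G^2D\Big)4Te^{-T/2}.
$$
We have $\varphi\ge1/n$, and $hR^2$ is bounded below in terms of the fixed parameters. Choose $\kappa_1$ large, and then $\kappa$ large. The two error terms are then at most half of the first term. ∎

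#### A.2.3 Proof of Corollary 1

Apply Theorem 1 with $L/2$ in place of $L$. In the construction, the clock and trigger move by $O(v)$ per round, and $\|e\|,\|w\|\le1$. So $|\ell|\le B$ at every queried point and output, for some $B$ equal to a parameter-dependent constant times $T$. We may assume $B\ge2G^2/L$.

Let $\chi$ be the odd function whose derivative equals $1$ on $[0,B]$, decreases linearly to $0$ on $[B,2B]$, and vanishes afterward. Then $\chi\circ\ell+2B$ takes values in $[0,4B]$. It is $G$-Lipschitz and has smoothness at most $L/2+G^2/B\le L$. The run and its gap are unchanged, which proves the lower bound.

For the upper bound, a given example is read with probability at most $T\varphi$. If it is never read, replacing it does not change the output. Stability gives $\mathcal G\le HT\varphi$. ∎

Truncating only from below preserves convexity. The convex loss in Theorem 1 can therefore also be taken nonnegative.

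### A.3 Generalization

Couple two runs whose datasets differ in one example. In this subsection, $\theta$, $m_i$, $d_i$ and $p_i$ denote *differences* between the runs. Equations (2)–(4) remain valid by linearity. We generate local steps for every client before drawing the cohort, so the cohort is independent of them.

#### A.3.1 Important lemmas

In both lemmas, $\alpha=0$. Put $M_t=\mathbb E\,\mathrm{av}_{\mathcal C}\|m_i^t\|^2$ and $\Lambda_t=\sum_{r<t}\mathbb E\,\mathrm{av}_{\mathcal C}\|p_i^r\|^2$.

**Lemma 4.** *For both methods,*
$$
\sum_{r<t}M_r\le8\Lambda_t,\qquad \mathbb E\|\bar m^t\|^2\le6\nu a\Lambda_t .
$$

*Proof.* For FedDyn, an active dual becomes $(1-a)m_i-ap_i$. Convexity of the squared norm gives
$$
M_{t+1}\le(1-\nu a)M_t+\nu a\,\mathbb E\,\mathrm{av}_{\mathcal C}\|p_i^t\|^2.
$$
Summing proves both claims.

For A-FedPD, put $\tilde M_t=\mathbb E\,\mathrm{av}_{\mathcal C}\|\tilde m_i^t\|^2$. If $P=1$, then $\Pi=0$ and $\tilde M_t=0$. Otherwise (4) gives
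$$
\|\tilde m^+\|^2\le\|\tilde m\|^2-a\|\Pi\tilde m\|^2+a\|\Pi p\|^2.
$$
Averaging over the cohort,
$$
\mathbb E\|\Pi\tilde m\|^2=\frac{P-1}{C-1}\|\tilde m\|^2,\qquad \mathbb E\|\Pi p\|^2\le P\,\mathrm{av}_{\mathcal C}\|p_i\|^2 .
$$
Summing yields $\sum_{r<t}\tilde M_r\le\frac P{P-1}\Lambda_t\le2\Lambda_t$.

The second equation in (4) now gives
$$
\mathbb E\|\bar m^t\|^2+a\sum_{r<t}\mathbb E\|\bar m^r\|^2\le2a\Big(\sum_{r<t}\tilde M_r+\Lambda_t\Big)\le6a\Lambda_t .
$$
Both claims follow from $M_r=\tilde M_r+\mathbb E\|\bar m^r\|^2$. ∎

Split $p_{i,k}=p_{i,k}^\circ+p'_{i,k}$. The first term is the scaled gradient difference between the two local iterates, both evaluated on the first run's example. The second term vanishes unless the replaced example is drawn, and has norm at most $2G/\rho$. Put
$$
Q_i=\sum_k\pi_k\|p^\circ_{i,k}\|^2,\qquad Z_i=\sum_k\pi_k\|p'_{i,k}\|^2 .
$$
Then $\|p_i\|^2\le2(Q_i+Z_i)$.

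**Lemma 5.** *For convex $L$-smooth losses,*
$$
\langle p_i,\theta\rangle\ge\frac\rho LQ_i-5(Q_i+Z_i+\|m_i\|^2)-\|\theta\|\sum_k\pi_k\|p'_{i,k}\| .
$$

*Proof.* Since $\sqrt{\pi_k}=q^{-(k-j)/2}\sqrt{\pi_j}$, equation (3) gives
$$
\sqrt{\pi_k}\|d_{i,k}\|\le\sqrt{\pi_k}\|m_i\|+\sum_{j<k}(1-q)q^{(k-j)/2-1}\sqrt{\pi_j}\|p_{i,j}\|.
$$
The convolution kernel has total mass at most $1+q^{-1/2}<3$. By Young's inequality,
$$
\Big(\sum_k\pi_k\|d_{i,k}\|^2\Big)^{1/2}\le\|m_i\|+3\sqrt{Q_i}+3\sqrt{Z_i}.
$$
Cocoercivity gives $\langle p^\circ_{i,k},\theta+d_{i,k}\rangle\ge(\rho/L)\|p^\circ_{i,k}\|^2$. Average with weights $\pi_k$, and apply Cauchy–Schwarz and the preceding bound. ∎

#### A.3.2 Proof of Theorem 2

Define the shadow sequence
$$
x^t=\theta^t+b\,\bar m^t,\qquad b=\frac{1/a-1-\nu}{\nu},\qquad |b|\le\frac2{\nu a}.
$$
By (2) and (3),
$$
x^{t+1}-x^t=-\mathrm{av}_{\mathcal P}(\tilde m_i+p_i).
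$$
Over the choice of cohort, this increment has mean $-\mathrm{av}_{\mathcal C}p_i$. Its second moment is at most $2\,\mathrm{av}_{\mathcal C}(\|m_i\|^2+\|p_i\|^2)$.

Let $Q^t$ and $Z^t$ be the expected client averages of $Q_i$ and $Z_i$ in round $t$. Conditionally on the earlier rounds,
$$
\mathbb E\,\mathrm{av}_{\mathcal C}Z_i\le\frac{4G^2}{\rho^2n},\qquad \mathbb E\,\mathrm{av}_{\mathcal C}\sum_k\pi_k\|p'_{i,k}\|\le\frac{2G}{\rho n}.
$$
Expand $\|x^{t+1}\|^2$ and apply Lemma 5. Bound the remaining cross term by
$$
2|b|\,\|\mathrm{av}_{\mathcal C}p_i\|\,\|\bar m\|\le|b|\,\mathrm{av}_{\mathcal C}(\|p_i\|^2+\|m_i\|^2).
$$
This gives
$$
\mathbb E\|x^{t+1}\|^2\le\mathbb E\|x^t\|^2-\frac{2\rho}LQ^t+O\Big(\frac1{\nu a}\Big)(Q^t+Z^t+M_t)+\frac{4G}{\rho n}\mathbb E\|\theta^t\|.
$$

Sum over rounds, and use $\|\theta^t\|^2\le2\|x^t\|^2+2b^2\|\bar m^t\|^2$. Lemma 4 and $\Lambda_t\le2\sum_{r<t}(Q^r+Z^r)$ yield, for an absolute constant $c'$,
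$$
\mathbb E\|\theta^t\|^2\le-\frac{4\rho}L\sum_{r<t}Q^r+\frac{c'}{\nu a}\sum_{r<t}(Q^r+Z^r)+\frac{8G}{\rho n}\sum_{r<t}\mathbb E\|\theta^r\|.
$$
Since $a\ge\min\{\rho\tau,1\}/2$, the choice $c_2\ge c'/2$ ensures $c'/(\nu a)\le4\rho/L$. The terms $Q^r$ can then be dropped. With $X^2=\max_{t\le T}\mathbb E\|\theta^t\|^2$,
$$
X^2\le\frac{16G^2T}{\rho Ln}+\frac{8GT}{\rho n}X .
$$
Hence $X\le8GT/(\rho n)+4G\sqrt{T/(\rho Ln)}$. Stability gives $|\mathcal G(\theta^T)|\le GX$. ∎

#### A.3.3 Proof of Theorem 3

Put
$$
X_t=\mathbb E\|\theta^t\|+\frac{2G}{Ln},\qquad \mathsf m_t=\mathbb E\,\mathrm{av}_{\mathcal C}\|m_i^t\|,\qquad \mathsf d_t=\mathbb E\,\mathrm{av}_{\mathcal C}\|d_i^t\| .
$$
Smoothness and the local update give
$$
\mathbb E\,\mathrm{av}_{\mathcal C}\|d_{i,k+1}\|\le(1+\eta_tL)\,\mathbb E\,\mathrm{av}_{\mathcal C}\|d_{i,k}\|+\eta_t(LX_t+\rho\mathsf m_t).
$$
Hence $\mathsf d_t\le\tau_te^{L\tau}(LX_t+\rho\mathsf m_t)$. For either dual rule,
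$$
\mathsf m_{t+1}\le\mathsf m_t+\mathsf d_t,\qquad X_{t+1}\le X_t+\mathsf m_t+2\mathsf d_t .
$$

Let $\omega_t=(t+1)^{-\alpha/2}$ and $W_t=\omega_tX_t+\mathsf m_t$. Since $\tau_t=\tau\omega_t^2$, we have $\mathsf d_t\le\kappa\omega_tW_t$. Since $\omega_t$ is nonincreasing and at most one,
$$
W_{t+1}\le W_t+\omega_t\mathsf m_t+3\mathsf d_t\le\big(1+(1+3\kappa)\omega_t\big)W_t .
$$
Now $W_0=2G/(Ln)$, $\sum_{t<T}\omega_t\le2T^{1-\alpha/2}$, and $X_T\le\sqrt{T+1}\,W_T$. Stability gives $|\mathcal G(\theta^T)|\le GX_T$. The theorem follows after enlarging $\kappa$. ∎
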